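# Strong Convergence of the Mann Iteration Process for Nonexpansive Semigroups and Mass at Infinity

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper we study when the weak convergence theorem of Atsushiba and Takahashi, for the Mann iteration with asymptotically invariant means in a Hilbert space, can be improved to strong convergence. Let the semigroup be $\mathbb R^+$, or commutative and finitely generated, and let the coefficients satisfy $0<\alpha_n\le a<1$. We prove that the iterates converge strongly for every nonexpansive action with a fixed point if and only if, along each nonzero homomorphism into $\mathbb R^+$, the masses of the means at infinity have a divergent sum. The necessity comes from a sharp lower bound which needs no commutativity. Further, for a single mapping, we let the means be rows of a strongly regular stochastic matrix, selected after the mapping is known. Then strong convergence to a fixed point can always be achieved if and only if $\sum\alpha_n(1-\alpha_n)=\infty$.

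2020 *Mathematics Subject Classification.* Primary 47H09, 47H20, 47J26.

*Key words and phrases.* Mann iteration, nonexpansive semigroup, asymptotically invariant means, strong convergence, lower bound.

**1. Introduction.** Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. Let $T:C\to C$ be nonexpansive, that is, Lipschitzian with constant $1$, and suppose that its fixed point set $F(T)$ is nonempty.

The iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$ goes back to Mann [16]. Reich [18] showed that it converges weakly to a fixed point when $\sum\alpha_n(1-\alpha_n)=\infty$, and Baillon [3] obtained weak convergence for the Cesàro means of an orbit. Atsushiba and Takahashi [2] combined the two procedures. For a nonexpansive semigroup $\mathcal S=\{T(s):s\in S\}$ and asymptotically invariant means $\mu_n$, they proved weak convergence of

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_{\mu_n}x_n ,\tag{1}$$

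and strong convergence under a compactness assumption. Extensions to Banach spaces were given later; see, e.g., [1], [15].

On the other hand, Genel and Lindenstrauss [11] showed that Mann's iteration need not converge strongly, and Krengel and Lin [14] gave such an example for Cesàro means. Hundal [12] did the same for alternating projections. Recently, Bauschke and Tung obtained examples for Cesàro means of firmly nonexpansive iterates [4] and of alternating projections [5], and for FISTA with arbitrary nonnegative momentum [6]. These results do not decide the behavior of (1), which averages a new orbit at every step. For noncommutative groups, Björklund and Fish [7] found a different, linear obstruction to the norm convergence of ergodic means.

In this paper, we measure the part $e_h(\mu)$ of a mean $\mu$ which lies at infinity with respect to a nonzero homomorphism $h:S\to\mathbb R^+$. In Section 3, for any such $h$ and any prescribed parameters as in [2], we construct an action with $0$ as its only fixed point such that

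$$\lim_{n\to\infty}\|x_n\|\ge(1-\varepsilon)\|x_1\|\prod_{n=1}^\infty\bigl(1-(1-\alpha_n)e_h(\mu_n)\bigr)$$

for every starting point. In particular, on such a semigroup no choice of countably additive means guarantees strong convergence. In Section 4, we prove that there is no other obstruction when $S$ is $\mathbb R^+$ or a finitely generated commutative semigroup.

For example, the iteration $x_{n+1}=\frac1{n+1}\sum_{i=0}^nT^ix_n$ of [2, Corollary 3.5] may fail to converge strongly. It always converges strongly if the single term $T^nx_n$ is replaced by a weak cluster point of the orbit of $x_n$.

In Section 5, we allow the means to depend on the mapping, and we find that Reich's condition becomes the exact condition for strong convergence.

**2. Preliminaries.** We put $\mathbb N=\{0,1,2,\dots\}$ and $\mathbb R^+=[0,\infty)$. The symbol $\rightharpoonup$ denotes weak convergence, and $d(x,K)$ is the distance from $x$ to $K$.

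Throughout, either $S$ is a discrete semigroup and $D$ is the space of all bounded real functions on $S$, or $S=\mathbb R^+$ and $D$ is the space of bounded continuous functions. We write $S^1$ for $S$ with an identity adjoined, and $(l_sf)(t)=f(st)$. A mean is a positive linear functional $\mu$ on $D$ with $\mu(1)=1$; we also write $\mu_t(f(t))$ for $\mu(f)$. The point mass at $t$ is $\delta_t$.

A nonexpansive semigroup on $C$ is a family $\mathcal S=\{T(s):s\in S\}$ of nonexpansive self-mappings of $C$ with $T(st)=T(s)T(t)$. For $S=\mathbb R^+$ we also require $T(0)=I$ and continuous orbits. The set of common fixed points is $F(\mathcal S)$. Following Takahashi [19], we define $T_\mu x$ by $\langle T_\mu x,y\rangle=\mu_t\langle T(t)x,y\rangle$ for all $y\in H$. Then $T_\mu$ is a nonexpansive self-mapping of $C$.

We call $\{\alpha_n\},\{\mu_n\}$ *admissible* if $0\le\alpha_n\le a$ for some $a<1$ and $\|\mu_n-l_s^*\mu_n\|\to0$ for each $s\in S$. A *trajectory* is a sequence $\{x_n\}_{n\ge N}$ in $C$ which satisfies (1); its first index $N$ is arbitrary. The distance between two trajectories is nonincreasing. We shall use the following result [2, Lemma 3.3 and Theorem 3.4].

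**Theorem 2.1.** *If the parameters are admissible and $F(\mathcal S)\ne\emptyset$, then every trajectory converges weakly to a point of $F(\mathcal S)$ and satisfies $\|T(s)x_n-x_n\|\to0$ for each $s\in S$.*

A *height* on $S$ is a function $h:S\to\mathbb R^+$, not identically zero, with $h(st)=h(s)+h(t)$. The heights on $\mathbb N$ and on $\mathbb R^+$ are the positive multiples of the identity. Given a mean $\mu$, the Riesz representation theorem yields a measure $\rho$ on $\mathbb R^+$ with

$$\mu(g\circ h)=\int g\,d\rho\quad\text{for every } g\in C_0(\mathbb R^+).\tag{2}$$

We define the *mass of $\mu$ at infinity* by $e_h(\mu)=1-\rho(\mathbb R^+)$. For discrete $S$ it equals $\lim_{R\to\infty}\mu(1_{\{h>R\}})$. It vanishes whenever $\mu$ is given by a countably additive probability measure. If $f\in D$ is nonnegative and $f\ge b\ge 0$ on some set $\{h\ge R\}$, then

$$\mu(f)\ge b\,e_h(\mu).\tag{3}$$

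Indeed, $f\ge b(1-g\circ h)$ for any $g\in C_0(\mathbb R^+)$ with $0\le g\le1$ and $g=1$ on $[0,R]$.

For a nonexpansive $T$ and a convex combination $z=\sum c_iz_i$ of points of $C$, Zarantonello's inequality [21] states that

$$\Bigl\|Tz-\sum_ic_iTz_i\Bigr\|^2\le\sum_{i<j}c_ic_j\bigl(\|z_i-z_j\|^2-\|Tz_i-Tz_j\|^2\bigr).\tag{4}$$

Finally, our examples use the following curve of positive functions in $L^2(\mathbb R)$:

$$u(\theta)(y)=\frac{\sqrt{2/\pi}}{1+(y-\theta)^2},\qquad\theta\ge0 .$$

Clearly $u(\theta)\rightharpoonup0$ as $\theta\to\infty$. The convolution formula for the Poisson kernel and differentiation give

$$\langle u(\theta),u(\theta')\rangle=\frac4{4+(\theta-\theta')^2},\qquad\|u'(\theta)\|^2=\frac12,\qquad\|u''(\theta)\|^2=\frac32 .\tag{5}$$

**3. Lower bounds for nonexpansive semigroups.** The idea of moving along a weakly null curve with square summable steps comes from [11], [12]. Translation invariant inner products and a harmonic mesh are used in [4]. We first turn these ideas into a decreasing sequence of cones.

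**Lemma 3.1.** *Let $0<\eta<1$. There are nonzero closed convex cones $K_0\supset K_1\supset\cdots$ in $L^2(\mathbb R)$ with $\bigcap_kK_k=\{0\}$ whose metric projections $P_k$ satisfy*

$$\|P_k\cdots P_1x\|\ge(1-\eta)\|x\|\quad\text{for all } x\in K_0,\ k\ge1 .$$

**Proof.** Put $\omega_k=\eta\sum_{j=1}^k1/j$, and let $K_k$ be the closed convex cone generated by $\{u(\omega_j):j\ge k\}$.

Consider a finite sum $z=\sum_{j\ge k-1}c_ju(\omega_j)$ with $c_j\ge0$. Since the inner products in (5) are positive, $c_{k-1}\le\|z\|$. Replacing $u(\omega_{k-1})$ by $u(\omega_k)$, we get $d(z,K_k)^2\le\eta^2\|z\|^2/(2k^2)$, and this extends to all $z\in K_{k-1}$. As $K_k$ is a cone, $\|P_kz\|^2=\|z\|^2-d(z,K_k)^2$. The required inequality follows from

$$\prod_{k\ge1}\Bigl(1-\frac{\eta^2}{2k^2}\Bigr)\ge1-\eta^2\ge(1-\eta)^2 .$$

Next, for $\theta\ge1$ we have

$$\int_{\theta-1}^\theta u(\theta)(y)\,u(0)(y)\,dy\ge\frac1{\pi(1+\theta^2)}\ge\frac1{4\pi}\langle u(\theta),u(0)\rangle .$$

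So, if $\omega_k\ge1$, every $z\in K_k$ satisfies $\langle z,u(0)\rangle\le4\pi\langle z,u(0)1_{[\omega_k-1,\infty)}\rangle$. For $z\in\bigcap_kK_k$, letting $k\to\infty$ gives $\langle z,u(0)\rangle\le0$. Since $z\ge0$ and $u(0)>0$, we obtain $z=0$. □

We now construct a flow which performs these projections one after another, on prescribed time scales. Rapidly decreasing weights on nested subspaces are used for a related purpose in [13].

**Lemma 3.2.** *Let $K_k$ and $P_k$ be as in Lemma 3.1, and let $r_1=2$ and $r_{k+1}\ge2r_k$. There is a one-parameter nonexpansive semigroup $\{\Phi_t\}$ of positively homogeneous mappings on $K_0$ such that $\Phi_tx\rightharpoonup0$ as $t\to\infty$ for each $x\in K_0$, and*

$$\bigl\|\Phi_tz-P_kz-e^{-t/r_k}(z-P_kz)\bigr\|\le4\bigl(1-e^{-t/r_{k+1}}\bigr)\|z\|\tag{6}$$

*for all $k\ge1$, $z\in K_{k-1}$ and $t\ge0$.*

**Proof.** Put

$$f=\frac12\sum_{k\ge1}\frac{d(\cdot,K_k)^2}{r_k},\qquad A=\nabla f=\sum_{k\ge1}\frac{I-P_k}{r_k}.$$

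Since $\sum1/r_k\le1$, the mapping $I-A$ is a convex combination of $I$ and the $P_k$. So it is nonexpansive and maps $K_0$ into itself. Hence the equation $y'=-Ay$ generates a nonexpansive semigroup $\{\Phi_t\}$ on $K_0$; see [8, Chapter I]. It is positively homogeneous because $A$ is.

Along a solution, $f(y)$ is nonincreasing and $\frac d{dt}\|y\|^2=-4f(y)$. Thus $f(\Phi_tx)\to0$. The function $f$ is weakly lower semicontinuous and vanishes only at $0$, so $\Phi_tx\rightharpoonup0$.

Let $z\in K_{k-1}$ and $w(t)=P_kz+e^{-t/r_k}(z-P_kz)$. Then $w(t)\in K_{k-1}$, $P_kw(t)=P_kz$ and $\|w(t)\|\le\|z\|$. Therefore

$$\|w'+Aw\|=\Bigl\|\sum_{j>k}\frac{w-P_jw}{r_j}\Bigr\|\le\frac{2\|z\|}{r_{k+1}} .$$

By the monotonicity of $A$, we get $\|\Phi_tz-w(t)\|\le2t\|z\|/r_{k+1}$. This distance is also at most $2\|z\|$. Since $\min\{y,1\}\le2(1-e^{-y})$ for $y\ge0$, we obtain (6). □

We are ready to prove the lower bound. Here $S$ need not be commutative or finitely generated.

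**Theorem 3.3.** *Let $h$ be a height on $S$, let $\{\alpha_n\},\{\mu_n\}$ be admissible and put $m_n=(1-\alpha_n)e_h(\mu_n)$. Let $0<\varepsilon<1$. Then there is a nonexpansive semigroup $\mathcal S=\{T(s):s\in S\}$ on a nonzero closed convex cone $C\subset L^2(\mathbb R)$ such that $F(\mathcal S)=\{0\}$ and, for every $x_1\in C$, the iterates (1) satisfy*

$$x_n\rightharpoonup0\quad\text{and}\quad\lim_{n\to\infty}\|x_n\|\ge(1-\varepsilon)\|x_1\|\prod_{n=1}^\infty(1-m_n).$$

**Proof.** Take $\eta=\varepsilon/3$, $C=K_0$ and $T(s)=\Phi_{h(s)}$, where the $r_k$ are still to be chosen. Since $h$ is unbounded and $\Phi_tx\rightharpoonup0$, we have $F(\mathcal S)=\{0\}$. So $x_n\rightharpoonup0$ by Theorem 2.1. We may assume that $\prod(1-m_n)>0$; then $m_n<1$ and $m_n\to0$.

Let $\rho_n$ correspond to $\mu_n$ as in (2), and define

$$\sigma_n=\frac{\alpha_n\delta_0+(1-\alpha_n)\rho_n}{1-m_n},\qquad\lambda_n(r)=\int e^{-t/r}\,d\sigma_n(t).$$

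Each $\sigma_n$ is a probability measure, so $\lambda_n(r)\to1$ as $r\to\infty$.

For fixed $r$, the function $\chi=e^{-h/r}$ satisfies $l_s\chi=\chi(s)\chi$, and hence

$$(1-\chi(s))\,\mu_n(\chi)\le\|\mu_n-l_s^*\mu_n\| .$$

Taking $s$ with $h(s)>0$, we see that $\mu_n(\chi)\to0$. Thus $\limsup_n\lambda_n(r)\le a<1$.

Put $n_0=1$ and $r_1=2$. By these two facts, given $n_{k-1}$ and $r_k$, we can choose first $n_k>n_{k-1}$ and then $r_{k+1}\ge2r_k$ so that

$$\prod_{n=n_{k-1}}^{n_k-1}\lambda_n(r_k)\le\frac\eta{2^k},\qquad4\sum_{n=n_{k-1}}^{n_k-1}\bigl(1-\lambda_n(r_{k+1})\bigr)\le\frac\eta{2^k}.\tag{7}$$

This determines $\mathcal S$.

The mappings $R_nx=\int\Phi_tx\,d\sigma_n(t)$ are nonexpansive and positively homogeneous. Each function $t\mapsto\langle\Phi_tx,y\rangle$ belongs to $C_0(\mathbb R^+)$. So, by (2), the iteration (1) reads $x_{n+1}=(1-m_n)R_nx_n$. Therefore

$$x_n=v_n\prod_{i<n}(1-m_i),\quad\text{where } v_1=x_1,\quad v_{n+1}=R_nv_n .$$

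We may assume that $\|x_1\|=1$. Put $y_0=x_1$ and $y_k=P_ky_{k-1}$. Fix $k\ge1$, and for $n_{k-1}\le n\le n_k$ put

$$z_n=y_k+\Bigl(\prod_{i=n_{k-1}}^{n-1}\lambda_i(r_k)\Bigr)(y_{k-1}-y_k).$$

Then $z_n\in K_{k-1}$, $P_kz_n=y_k$ and $\|z_n\|\le1$. Integrating (6) with respect to $\sigma_n$, we have

$$\|R_nz_n-z_{n+1}\|\le4\bigl(1-\lambda_n(r_{k+1})\bigr)\quad\text{for } n_{k-1}\le n<n_k .$$

Since $z_{n_{k-1}}=y_{k-1}$ and $\|y_{k-1}-y_k\|\le1$, it follows from (7) that

$$\|v_{n_k}-y_k\|\le\|v_{n_{k-1}}-y_{k-1}\|+2\eta\,2^{-k}.$$

Hence $\|v_{n_k}-y_k\|\le2\eta$ for all $k$, and Lemma 3.1 gives $\|v_{n_k}\|\ge1-3\eta=1-\varepsilon$. As $\|v_n\|$ is nonincreasing, the proof is complete. □

The product in Theorem 3.3 cannot be replaced by a larger function of the numbers $m_n$. To see this, let $S=\mathbb N$, let $\Lambda$ be a Banach limit and, for $e_n\in[0,1]$, put

$$\mu_n=\frac{1-e_n}n\sum_{i<n}\delta_i+e_n\Lambda .$$

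Then $e_h(\mu_n)=e_n$. For any nonexpansive $T$ with a fixed point, $T_\Lambda$ takes its values in $F(T)$ by [19]. So the convexity of the distance function gives $d(x_{n+1},F(T))\le(1-m_n)\,d(x_n,F(T))$.

**Corollary 3.4.** *Suppose that $S$ has a height, that $\{\alpha_n\},\{\mu_n\}$ are admissible and that each $\mu_n$ is countably additive. Then for each $\varepsilon\in(0,1)$ there is a nonexpansive semigroup on a nonzero closed convex cone such that $x_n\rightharpoonup0$ and $\inf_n\|x_n\|\ge(1-\varepsilon)\|x_1\|$ for every starting point $x_1$. For $S=\mathbb N$, it can be taken to consist of the powers of a firmly nonexpansive mapping.*

**Proof.** The first assertion is Theorem 3.3 with $m_n=0$.

For the second, take $T=I-A$. This is a convex combination of $I$ and metric projections, so it is firmly nonexpansive, and its iterates converge weakly to its only fixed point $0$. For $t\in\mathbb N$, replace $\Phi_t$ by $T^t$ and $e^{-t/r}$ by $(1-1/r)^t$ throughout. In the proof of Lemma 3.2 we now have $\|Tw(t)-w(t+1)\|\le2\|z\|/r_{k+1}$. Since $(1-1/r)^t\le e^{-t/r}$, this gives the corresponding form of (6). The proof of Theorem 3.3 is otherwise unchanged. □

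Thus strong convergence can fail in each of Corollaries 3.5–3.10 of [2], for every choice of their parameters. Here the matrices and kernels in those corollaries are taken nonnegative and normalized, so that they define means.

**4. Strong convergence theorems.** In this section, $S$ is commutative and $\{\alpha_n\},\{\mu_n\}$ are admissible. When $F(\mathcal S)\neq\emptyset$, we can translate $C$ and intersect it with a ball. So we assume in the lemmas that $C$ is bounded and $0\in F(\mathcal S)$.

The first lemma is a form of the linear mean ergodic theorem.

**Lemma 4.1.** *Let $O\subset C$ be an $\mathcal S$-invariant set which contains $0$ and on which every $T(s)$ is an isometry. Then every trajectory starting in $O$ converges strongly.*

**Proof.** Each $T(s)$ preserves inner products on $O$. So its restriction to $O$ extends to a linear isometry $U(s)$ of the closed linear span $H_0$ of $O$ into itself. By (4), $T(s)=U(s)$ on the closed convex hull of $O$, which is therefore invariant. Hence $x_{n+1}=U_n\cdots U_Nx_N$, where $U_n=\alpha_nI+(1-\alpha_n)U_{\mu_n}$.

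Fix $s\in S$ and put $b_n=\|(I-U(s))U_n\cdots U_N\|$. Then $b_n\le ab_{n-1}+\|\mu_n-l_s^*\mu_n\|$, so $b_n\to0$. The contractions $U_n\cdots U_N$ commute with each $U(s)$. Thus they tend strongly to $0$ on the closed span of $\bigcup_s(I-U(s))H_0$.

A vector of $H_0$ orthogonal to this span is fixed by every $U(s)^*$. Since these are contractions, it is fixed by every $U(s)$, and so by every $U_n$. The assertion follows. □

The next lemma shows that mass at infinity forces approximate recurrence.

**Lemma 4.2.** *Let $h$ be a height with $\sum_ne_h(\mu_n)=\infty$, let $\{x_n\}$ be a trajectory and let $\varepsilon>0$. Then there are an index $n$ and a sequence $\{s_k\}$ in $S$ such that $h(s_k)\to\infty$ and $\|T(s_k)x_n-x_{n+1}\|<\varepsilon$ for every $k$.*

**Proof.** Expanding the squares and using (1), we have

$$\begin{aligned}&\alpha_n\|x_n-x_{n+1}\|^2+(1-\alpha_n)(\mu_n)_t\|T(t)x_n-x_{n+1}\|^2\\&\qquad=\alpha_n\|x_n\|^2+(1-\alpha_n)(\mu_n)_t\|T(t)x_n\|^2-\|x_{n+1}\|^2\\&\qquad\le\|x_n\|^2-\|x_{n+1}\|^2 .\end{aligned}\tag{8}$$

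Suppose that the assertion is false. Then, for each $n$, we have $\|T(t)x_n-x_{n+1}\|\ge\varepsilon$ whenever $h(t)$ is large enough. By (3) and (8),

$$(1-a)\,\varepsilon^2e_h(\mu_n)\le\|x_n\|^2-\|x_{n+1}\|^2 .$$

Summing over $n$ gives a contradiction. □

The points $T(s_k)x_n$ need not have a strong cluster point in $H$, so we enlarge the space. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\widetilde H$ be the ultrapower of $H$, that is, the Hilbert space of classes $[y_k]$ of bounded sequences with the norm $\lim_{\mathcal U}\|y_k\|$. We identify $H$ with the classes of constant sequences.

The classes of sequences in $C$ form a bounded closed convex set $\widetilde C$, on which $S$ acts nonexpansively by $\widetilde T(s)[y_k]=[T(s)y_k]$. If $T(s)$ is an isometry on $C$, then $\widetilde T(s)$ is an isometry on $\widetilde C$. Using the idea of almost-orbits [10], [17], we can make one more element act isometrically.

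**Lemma 4.3.** *Let $g\in S$, let $\{s_k\}\subset S$ satisfy $s_{k+1}\in gs_kS^1$ for every $k$, and let $x\in C$. Then there is a closed convex invariant set $W\subset\widetilde C$, containing $0$ and $[T(s_k)x]$, on which $\widetilde T(g)$ is an isometry.*

**Proof.** Write $s_{k+1}=t_ks_k$ with $t_k\in gS^1$, and put $T_{k,l}=T(t_k\cdots t_{l-1})$ for $l>k$. Let $\mathcal A$ be the set of sequences $\{y_k\}$ in $C$ with

$$\lim_{k\to\infty}\sup_{l>k}\|T_{k,l}y_k-y_l\|=0 .$$

It contains the zero sequence and $\{T(s_k)x\}$. By commutativity, it is invariant under the termwise action of each $T(s)$.

Let $\{y_k\},\{z_k\}\in\mathcal A$. There are $\varepsilon_k\to0$ such that, for all $l>k$,

$$\|y_l-z_l\|-\varepsilon_k\le\|T_{k,l}y_k-T_{k,l}z_k\|\le\|T(g)y_k-T(g)z_k\|\le\|y_k-z_k\| .$$

The two outer terms show that $\lim_k\|y_k-z_k\|$ exists. The two inner terms then tend to the same limit, uniformly in $l>k$.

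From the third term, we see that $\widetilde T(g)$ preserves the distance between $[y_k]$ and $[z_k]$. From the second term and (4), applied to $T_{k,l}$, we see that $\{cy_k+(1-c)z_k\}\in\mathcal A$ for $0\le c\le1$. So we may take for $W$ the closure of the set of classes of members of $\mathcal A$. □

We also need an algebraic lemma.

**Lemma 4.4.** *Let $S$ be generated by $g_1,\dots,g_d$, let $\Gamma\subset\{g_1,\dots,g_d\}$ and let $J$ be the submonoid of $S^1$ generated by $\Gamma$. If no height vanishes on $\Gamma$, then there are $w\in S$ and $j\in J$ with $jw\in g_1\cdots g_d\,wS^1$.*

**Proof.** For $p\in\mathbb N^d$, write $g^p=g_1^{p_1}\cdots g_d^{p_d}\in S^1$. The set

$$L=\{p-q:\ p,q\in\mathbb N^d,\ g^pj'c=g^qjc\text{ for some } j,j'\in J,\ c\in S\}$$

is a subgroup of $\mathbb Z^d$. It contains the $i$-th unit vector whenever $g_i\in\Gamma$. If a nonzero $\xi\in(\mathbb R^+)^d$ were orthogonal to $L$, then $h(g^p)=\langle\xi,p\rangle$ would be a well defined height vanishing on $\Gamma$.

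So, by the separation theorem, the real span of $L$ meets the open positive orthant. Taking rational coefficients and clearing denominators, we find $p-q\in L$ with all coordinates at least $1$. Let $j,j',c$ be as in the definition of $L$, and put $w=g^qc$. Then $jw=g^{p-q}j'w$, as required. □

These lemmas give a strong convergence theorem with no compactness assumption.

**Theorem 4.5.** *Let $S$ be $\mathbb R^+$ or a finitely generated commutative semigroup. Let $\{\alpha_n\},\{\mu_n\}$ be admissible, and suppose that*

$$\sum_{n=1}^\infty e_h(\mu_n)=\infty\quad\text{for every height } h\text{ on } S.\tag{9}$$

*Let $\mathcal S=\{T(s):s\in S\}$ be a nonexpansive semigroup on a closed convex subset $C$ of a Hilbert space, with $F(\mathcal S)\ne\emptyset$. Then every trajectory converges strongly to a point of $F(\mathcal S)$.*

**Proof.** We assume that $C$ is bounded and $0\in F(\mathcal S)$. Let $\{x_n\}$ be a trajectory and let $\varepsilon>0$. It is enough to find a strongly convergent trajectory, in $C$ or in $\widetilde C$, which is within $\varepsilon$ of $\{x_n\}$ at some index. Indeed, it then stays within $\varepsilon$, so that $\limsup_{n,n'}\|x_n-x_{n'}\|\le2\varepsilon$. Hence $\{x_n\}$ is a Cauchy sequence, and its limit lies in $F(\mathcal S)$ by Theorem 2.1.

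First, let $S$ be generated by $g_1,\dots,g_d$. Let $\Gamma$ be the set of generators which act isometrically on $C$. We use induction on the number of generators outside $\Gamma$, for all actions in all Hilbert spaces at once.

Suppose that no height vanishes on $\Gamma$. This includes the initial case, in which $\Gamma$ contains all the generators. Take $w$ and $j$ from Lemma 4.4. For $x,y\in C$ and each $i$,

$$\|T(w)x-T(w)y\|=\|T(jw)x-T(jw)y\|\le\|T(g_i)T(w)x-T(g_i)T(w)y\| .$$

So each generator, and hence each element of $S$, acts isometrically on the invariant set $O=T(w)C$. By Theorem 2.1, there is $n$ with $\|T(w)x_n-x_n\|\le\varepsilon$. The trajectory which starts from $T(w)x_n$ at the index $n$ converges strongly by Lemma 4.1.

Suppose next that some height $h$ vanishes on $\Gamma$. Take $n$ and $\{s_k\}$ from Lemma 4.2, and write $s_k=g^{p(k)}$. Passing to a subsequence, we may assume that each coordinate of $p(k)$ is constant or strictly increasing in $k$. Since $h(s_k)\to\infty$, there is a strictly increasing coordinate $i$ with $h(g_i)>0$. Then $g_i\notin\Gamma$ and $s_{k+1}\in g_is_kS^1$.

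Lemma 4.3 gives a closed convex invariant set $W$, containing $0$ and $\tilde x=[T(s_k)x_n]$, on which all elements of $\Gamma\cup\{g_i\}$ act isometrically. By the induction hypothesis, the trajectory which starts from $\tilde x$ at the index $n+1$ converges strongly. As $\|\tilde x-x_{n+1}\|\le\varepsilon$, the induction is complete.

Finally, let $S=\mathbb R^+$. Take $n$ and $\{s_k\}$ from Lemma 4.2, with $s_{k+1}\ge s_k+1$, and put $\tilde x=[T(s_k)x_n]$. Lemma 4.3 gives a set $W$ on which $\widetilde T(1)$ is an isometry. Since $\widetilde T(1)^m=\widetilde T(m-t)\widetilde T(t)$ for integers $m\ge t$, every $\widetilde T(t)$ is an isometry on $W$.

Let $C'$ be the set of $y\in\widetilde C$ such that $\widetilde T(t)y\to y$ as $t\to0$. This set is closed and invariant, it is convex by (4), and the orbits in it are continuous. It contains $C$. It also contains $\tilde x$, because $\|\widetilde T(t)\tilde x-\tilde x\|\le\|T(t)x_n-x_n\|$. Lemma 4.1, applied on $C'$ with $O=W\cap C'$, shows that the trajectory which starts from $\tilde x$ at the index $n+1$ converges strongly. Again $\|\tilde x-x_{n+1}\|\le\varepsilon$. □

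Combining Theorems 3.3 and 4.5, we obtain our main result.

**Theorem 4.6.** *Let $S$ be $\mathbb R^+$ or a finitely generated commutative semigroup. Let $\{\alpha_n\},\{\mu_n\}$ be admissible, with $\alpha_n>0$ for every $n$. Then the following are equivalent:*

(i) *for every nonexpansive semigroup $\{T(s):s\in S\}$ with a common fixed point on a closed convex subset $C$ of a Hilbert space, and every $x_1\in C$, the iterates (1) converge strongly;*

(ii) *condition (9) holds.*

*If some $\alpha_n$ vanish, the equivalence remains true when (i) is required for trajectories with an arbitrary first index.*

**Proof.** Theorem 4.5 shows that (ii) implies (i). Conversely, let $\sum e_h(\mu_n)<\infty$ for some height $h$. If all $\alpha_n>0$, then all $m_n<1$, and so $\prod(1-m_n)>0$. Thus (i) fails by Theorem 3.3. In general, the same argument applies after discarding the initial indices up to the last one with $m_n=1$. □

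Some proviso of this kind is necessary: if $\alpha_1=0$ and $\mu_1$ is invariant, then $x_2$ is already a common fixed point.

For $\mathbb N$ and $\mathbb R^+$, condition (9) concerns a single series. For $d$ commuting mappings, that is, for $S=\mathbb N^d$, it suffices to check the $d$ coordinate functions, because every height dominates a positive multiple of one of them. The masses for different coordinates may occur at different steps. We also have the following concrete consequence.

**Corollary 4.7.** *Let $N_n$ be positive integers with $N_n\to\infty$. For a nonexpansive mapping $T:C\to C$ with $F(T)\ne\emptyset$, consider*

$$x_{n+1}=\frac1{N_n+1}\Bigl(w_n+\sum_{i=0}^{N_n-1}T^ix_n\Bigr),$$

*where $w_n$ is any weak cluster point of $\{T^kx_n\}_k$. All such sequences, for all $H$, $C$ and $T$, converge strongly if and only if $\sum_n1/N_n=\infty$.*

**Proof.** The point $w_n$ is the weak limit of $\{T^kx_n\}_k$ along some free ultrafilter $\mathcal U_n$. So the sequence has the form (1), with

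$$\alpha_n=\frac1{N_n+1},\qquad\mu_n=\frac1{N_n}\Bigl(\lim_{\mathcal U_n}+\sum_{i=1}^{N_n-1}\delta_i\Bigr).$$

Conversely, every choice of the $\mathcal U_n$ produces sequences of the stated form. These parameters are admissible, and $e_h(\mu_n)=1/N_n$. Now apply Theorem 4.6. □

**5. Means depending on the mapping.** In Theorem 3.3 the example is constructed after the means are given. In this section, we reverse the order.

Let $Q=\{q_{N,m}\}_{N,m\in\mathbb N}$ be a stochastic matrix, that is, a matrix with nonnegative entries and row sums $1$. Put $q_N(G)=\sum_{m\in G\cap\mathbb N}q_{N,m}$ and $Q_Nx=\sum_mq_{N,m}T^mx$. We consider

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Q_{N_n}x_n ,\tag{10}$$

where $\alpha_n\in[0,1]$ is given, while the indices $N_n$ may be selected with full knowledge of $T$ and $x_1$. We begin with a lemma on the half line.

**Lemma 5.1.** *Let $Q$ be a stochastic matrix whose columns tend to $0$. There is a nonexpansive mapping $\phi:\mathbb R^+\to\mathbb R^+$, with $\phi(\theta)\ge\theta$ and $\phi^m(0)\to\infty$, which has the following property. For all $N\in\mathbb N$ and $\theta\ge0$ there is a bounded interval $G$ with $q_N(G)>0$ such that*

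$$1-q_N(G)\le2\Delta\quad\text{and}\quad V\le20\Delta .$$

*Here $E$ denotes the average over $m\in G\cap\mathbb N$ with weights $q_{N,m}/q_N(G)$, and*

$$\theta'=E\phi^m(\theta),\qquad V=E(\phi^m(\theta)-\theta')^2,\qquad\Delta=e^{-\theta}-e^{-\theta'}.$$

**Proof.** Put $\tau_1=0$ and $\tau_2=1$. Given $\tau_j$ with $j\ge2$, the set $\mathcal N_j=\{N:q_N([0,\tau_j))>j^{-2}\}$ is finite. Choose $\tau_{j+1}\ge2\tau_j$ so large that

$$q_N((\tau_{j+1},\infty))\le\frac{q_N([1,\tau_{j+1}])}{(j+2)^2\tau_j}\quad\text{for every } N\in\mathcal N_j .\tag{11}$$

This is possible also when $q_{N,0}=1$, since both sides then vanish. The sets $\mathcal N_j$ increase, and their union is $\mathbb N$.

Let $\psi$ be the piecewise linear function with $\psi(\tau_k)=\log k$. It is a concave increasing bijection of $\mathbb R^+$. Define $\phi$ by $\phi(\psi(\tau))=\psi(\tau+1)$. It is nonexpansive by concavity, and $\phi^m(\psi(\tau))=\psi(\tau+m)$. Fix $N$ and $\theta=\psi(\tau)$, and let $\tau_k\le\tau<\tau_{k+1}$.

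Suppose that $N\in\mathcal N_{k+2}$. Take $G=[0,\tau_{k+3}]$; then $q_N(G)>0$ by (11). For $m\in G$ we have

$$\log k\le\theta\le\phi^m(\theta)\le\log(k+4).$$

Hence $V\le E(\phi^m(\theta)-\theta)^2\le4(\theta'-\theta)/k$ and $\Delta\ge(\theta'-\theta)/(k+4)$. This gives $V\le20\Delta$.

Further, $\tau+1\le\tau_{k+2}$, and the slope of $\psi$ on $[0,\tau_{k+2}]$ is at least $1/((k+2)\tau_{k+2})$. So, by (11) with $j=k+2$,

$$\Delta\ge\frac{\theta'-\theta}{k+4}\ge\frac{q_N([1,\tau_{k+3}])}{(k+4)^2\tau_{k+2}}\ge1-q_N(G).$$

Suppose that $N\notin\mathcal N_{k+2}$. Let $l\ge k+2$ be the largest index with $N\notin\mathcal N_l$, and take $G=[\tau_l,\tau_{l+2}]$. By the definition of $\mathcal N_l$ and (11) with $j=l+1$, we have $1-q_N(G)\le2/l^2<1$. For $m\in G$ we have $\log l\le\phi^m(\theta)\le\log(l+3)$. Thus

$$V\le\frac9{l^2}\quad\text{and}\quad\Delta\ge\frac1{k+1}-\frac1l\ge\frac1{l^2},$$

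and both inequalities follow. □

Using Lemma 5.1, we obtain one mapping for which every selection of rows fails. As in [11], [4], the mapping is obtained by extension from a smaller set.

**Theorem 5.2.** *Let $Q$ be a stochastic matrix whose columns tend to $0$, and let $C$ be the cone of nonnegative functions in $L^2(\mathbb R)$. There is a nonexpansive mapping $T:C\to C$ with $F(T)=\{0\}$ which has the following property. If $x_1\in C\setminus\{0\}$ and $\{\alpha_n\}\subset[0,1]$ satisfies $\sum\alpha_n(1-\alpha_n)<\infty$, then there is $c>0$ such that the iterates (10) satisfy $\inf_n\|x_n\|\ge c$ for every sequence $\{N_n\}$.*

**Proof.** Consider the mapping $bu(\theta)\mapsto bu(\phi(\theta))$, where $b,\theta\ge0$. It preserves norms and, by (5), does not decrease inner products. So it is nonexpansive. By the Kirszbraun–Valentine theorem [20], it has a nonexpansive extension to $L^2(\mathbb R)$. Composing with the metric projection onto $C$, we obtain $T:C\to C$ with $T0=0$.

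For $x\in C$ we have $\|T^mx-bu(\phi^m(\theta))\|^2\le\|x-bu(\theta)\|^2$. Expanding, dividing by $b$ and letting $b\to\infty$, we get

$$\langle x,u(\theta)\rangle\le\langle T^mx,u(\phi^m(\theta))\rangle .\tag{12}$$

If $Tx=x$, this gives $\langle x,u(0)\rangle\le\lim_m\langle x,u(\phi^m(0))\rangle=0$. Hence $F(T)=\{0\}$.

We now estimate one step $x^+=\alpha x+(1-\alpha)Q_Nx$. Given $\theta$, use the notation of Lemma 5.1 and put $\bar x=E\,T^mx$ and $v_m=u(\phi^m(\theta))-u(\theta')$. By (5) and Taylor's formula at $\theta'$, we have $E\|v_m\|^2\le V$ and $\|Ev_m\|\le V$. So, averaging (12),

$$\begin{aligned}\langle x,u(\theta)\rangle&\le\langle\bar x,u(\theta')\rangle+\langle\bar x,Ev_m\rangle+E\langle T^mx-\bar x,v_m\rangle\\&\le\langle\bar x,u(\theta')\rangle+V\|x\|+\bigl(V\,E\|T^mx-\bar x\|^2\bigr)^{1/2}.\end{aligned}$$

Put $\kappa=(1-\alpha)q_N(G)\le1$. Then $x^+-\kappa\bar x\in C$, so $\langle x^+,u(\theta')\rangle\ge\kappa\langle\bar x,u(\theta')\rangle$. The computation (8) gives

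$$\kappa E\|T^mx-\bar x\|^2\le\kappa E\|T^mx-x^+\|^2\le\|x\|^2-\|x^+\|^2 .$$

Combining these inequalities with Lemma 5.1, we obtain

$$\langle x^+,u(\theta')\rangle\ge(1-\alpha)\langle x,u(\theta)\rangle-22\Delta\|x\|-\bigl(20\Delta(\|x\|^2-\|x^+\|^2)\bigr)^{1/2}.\tag{13}$$

Since $Q_Nx\in C$, we also have

$$\langle x^+,u(\theta)\rangle\ge\alpha\langle x,u(\theta)\rangle .\tag{14}$$

Fix $\theta_1\ge0$. At the $n$-th step, if $\alpha_n\le1/2$, we use (13) with $\theta=\theta_n$ and put $\theta_{n+1}=\theta'$. Otherwise we use (14) and put $\theta_{n+1}=\theta_n$.

The numbers $\Delta_n=e^{-\theta_n}-e^{-\theta_{n+1}}$ are nonnegative, with sum at most $e^{-\theta_1}$. Also $\sum(\|x_n\|^2-\|x_{n+1}\|^2)\le\|x_1\|^2$. By the Cauchy–Schwarz inequality, the error terms in (13) add up to at most $27e^{-\theta_1/2}\|x_1\|$.

Put $\gamma=\prod_n\max\{\alpha_n,1-\alpha_n\}$, which is positive by hypothesis. Since $u(\theta)\ge u(0)/(2+2\theta^2)$ pointwise, we conclude that

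$$\|x_n\|\ge\langle x_n,u(\theta_n)\rangle\ge\frac{\gamma\,\langle x_1,u(0)\rangle}{2+2\theta_1^2}-27e^{-\theta_1/2}\|x_1\| .$$

The right side does not depend on $n$ or on $\{N_n\}$, and it is positive for large $\theta_1$. □

Recall that a stochastic matrix is strongly regular if $\sum_m|q_{N,m+1}-q_{N,m}|\to0$ as $N\to\infty$. Its columns then tend to $0$. For such a matrix and a nonexpansive $T$ with $F(T)\ne\emptyset$, the sequence $\{Q_Nx\}$ converges weakly to a fixed point for each $x\in C$; see [9]. Using this fact and Theorem 5.2, we obtain our last criterion.

**Theorem 5.3.** *Let $Q$ be a strongly regular stochastic matrix and let $\{\alpha_n\}\subset[0,1]$. Then the following are equivalent:*

(i) *for every nonexpansive self-mapping $T$ of a closed convex subset $C$ of a Hilbert space with $F(T)\ne\emptyset$, and every $x_1\in C$, there are indices $N_n$ for which (10) converges strongly to a fixed point;*

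(ii) $\sum_{n=1}^\infty\alpha_n(1-\alpha_n)=\infty$.

*When (ii) holds, it suffices that each $N_n$ exceed a bound depending on $Q$, $T$, $x_n$ and $\alpha_n$.*

**Proof.** Theorem 5.2 shows that (i) implies (ii). Assume (ii). Given $x_n$, let $p$ be its metric projection onto $F(T)$ and put $d_n=\|x_n-p\|$. Let $z\in F(T)$ be the weak limit of $\{Q_Nx_n\}_N$. Since $\|Q_Nx_n-p\|\le d_n$, we have

$$\limsup_{N\to\infty}\|Q_Nx_n-z\|^2\le d_n^2-\|z-p\|^2\le d_n^2 .$$

Moreover, $\langle x_n-p,Q_Nx_n-z\rangle\to0$ and $\alpha_np+(1-\alpha_n)z\in F(T)$. Hence

$$\limsup_{N\to\infty}d\bigl(\alpha_nx_n+(1-\alpha_n)Q_Nx_n,F(T)\bigr)^2\le\bigl(1-2\alpha_n(1-\alpha_n)\bigr)d_n^2 .$$

So every sufficiently large $N_n$ gives

$$d_{n+1}^2\le\bigl(1-\alpha_n(1-\alpha_n)\bigr)d_n^2 ;$$

when $\alpha_n(1-\alpha_n)d_n=0$, this holds for every $N_n$. By (ii), $d_n\to0$. Since $\|x_{n+k}-x_n\|\le2d_n$ for all $k$, the sequence $\{x_n\}$ converges strongly to a point of $F(T)$. □

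## References

[1] Atsushiba, S., N. Shioji and W. Takahashi, *Approximating common fixed points by the Mann iteration procedure in Banach spaces*, J. Nonlinear Convex Anal. **1** (2000), 351–361.

[2] Atsushiba, S. and W. Takahashi, *Approximating common fixed points of nonexpansive semigroups by the Mann iteration process*, Ann. Univ. Mariae Curie-Skłodowska Sect. A **51** (1997), no. 2, 1–16.

[3] Baillon, J. B., *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A-B **280** (1975), 1511–1514.

[4] Bauschke, H. H. and T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, J. Fixed Point Theory Appl. **29** (2027), article 1.

[5] ———, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829.

[6] ———, *FISTA converges only weakly*, arXiv:2612.10287.

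[7] Björklund, M. and A. Fish, *Ergodic theorems for coset spaces*, arXiv:1408.6692.

[8] Brezis, H., *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[9] Bruck, R. E., *On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set*, Israel J. Math. **29** (1978), 1–16.

[10] ———, *A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces*, Israel J. Math. **32** (1979), 107–116.

[11] Genel, A. and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[12] Hundal, H. S., *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[13] Kopecká, E. and A. Paszkiewicz, *Strange products of projections*, arXiv:1508.05029.

[14] Krengel, U. and M. Lin, *Order preserving nonexpansive operators in $L^1$*, Israel J. Math. **58** (1987), 170–192.

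[15] Lau, A. T., H. Miyake and W. Takahashi, *Approximation of fixed points for amenable semigroups of nonexpansive mappings in Banach spaces*, Nonlinear Anal. **67** (2007), 1211–1225.

[16] Mann, W. R., *Mean value methods in iteration*, Proc. Amer. Math. Soc. **4** (1953), 506–510.

[17] Miyadera, I. and K. Kobayasi, *On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces*, Nonlinear Anal. **6** (1982), 349–365.

[18] Reich, S., *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl. **67** (1979), 274–276.

[19] Takahashi, W., *A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space*, Proc. Amer. Math. Soc. **81** (1981), 253–256.

[20] Valentine, F. A., *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math. **67** (1945), 83–93.

[21] Zarantonello, E. H., *Projections on convex sets in Hilbert space and spectral theory*, in Contributions to Nonlinear Functional Analysis, Academic Press, New York, 1971, 237–424.
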